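# When Hypergraph Mean Field Games Reduce to Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field games on hypergraphs are meant to describe behavior that mean field games on graphs cannot. We determine when they do. Call a sequence of weakly interacting hypergraphs reducible if every game on it can be reproduced, to any accuracy and for all policies at once, by a mean field game on finitely many weighted graphs. We prove that a sequence is reducible if and only if it has no hidden order, meaning a random pattern that the hyperedges detect although its pair correlations are negligible. Every sequence of $k$-uniform hypergraphs with $N$ agents and $\omega(N^{k-1})$ hyperedges is reducible, and $\mathrm{poly}(1/\varepsilon)$ graphs give accuracy $\varepsilon$. This threshold is sharp. Below it, the interaction orders form a strict hierarchy, even if the lower-order game may use hidden states, additional time steps and additional agents. As applications, we show that sparse hypergraphs with an integrable limit kernel are reducible, and we classify the Steiner triple systems whose Kronecker powers are not.

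> Large populations often interact in groups, and hypergraphs are the natural way to record this. It is disputed whether they predict anything that a nonlinear model on ordinary networks could not. We settle this question for mean field games, where each agent responds to averages over many others. If groups are plentiful, the hypergraph can always be exchanged for a few graphs. At a precise lower density this fails. Groups can then respond to patterns that look like pure noise to every model built on pairs, and such patterns are the only obstruction.

## I. Introduction

Mean field games on networks approximate large games in which each agent reacts to the distribution of states among many neighbors. For graphs there is a broad theory based on graphons and their sparse relatives [2–4]. Cui, KhudaBukhsh and Koeppl [1] extended it to dense multi-layer hypergraphs. They proved that limiting equilibria exist and give approximate Nash equilibria, and they proposed sparse hypergraphons as a next step. Mean field limits of uncontrolled dynamics on hypergraphs are studied in [5, 6].

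These works presuppose that hyperedges add something to a model, and that premise is now debated [7–11]. Graph models with unrestricted node functions can encode any hypergraph model [7]. Social impact dynamics can be rewritten exactly on a projected graph, although its weights need not be static [8, 11]. On the other hand, the interaction order of a map is the same in all of its exact representations [9]. After averaging over a homogeneous population, group contagion can obey the same equation as nonlinear contagion on a graph [10]. None of these results decides whether a given large, heterogeneous hypergraph can be replaced by graphs.

We ask this question with both sides held to the standard of [1]. The graph game may use several layers and any Lipschitz function of the neighborhood distributions. It must, however, be a mean field game, so the number of layers stays bounded while the influence of each single neighbor vanishes.

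There are three main results.

(i) We characterize the hypergraph sequences whose games reduce to graphs.

(ii) We show that any hypergraph can be exchanged, up to an error $\varepsilon$, for $\mathrm{poly}(1/\varepsilon)$ graphs of comparable density. This gives reducibility above $N^{k-1}$ hyperedges, with no convergence or pseudorandomness assumption. It covers the dense model of [1] and hypergraphs that are sparser by almost a factor $N$.

(iii) We show that this threshold is sharp and that no interaction order can simulate the next.

For dense hypergraphs, a reduction follows from the decomposition of Frieze and Kannan [12], which gives no information about general hypergraphs of vanishing density. To our knowledge, no criterion or threshold was known in that range. Several of our tools have precedents. The minimax and iteration arguments follow the pattern of dense model theorems [13, 14], and the sampling step resembles additive hypergraph sparsification [15]. The hierarchy uses the classical construction of limited independence from BCH codes [16]. Deeper external results enter only in Corollary 3.

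Section II sets up the model and Section III states the main theorems. Section IV applies them to several families of hypergraphs. The proofs are in the Appendix.

*Notation.* Write $[N]=\{1,\dots,N\}$ and $\operatorname{avg}_i=N^{-1}\sum_{i}$. For $f,g\in\mathbb R^N$, let $\langle f,g\rangle=\operatorname{avg}_i f_ig_i$ and $\|f\|_p=(\operatorname{avg}_i|f_i|^p)^{1/p}$. The average of $f$ over a set $S$ is $f_S$. The sub-probability measures on a finite set $\mathbb A$ form the set $\mathcal B(\mathbb A)$, and $\|\cdot\|$ is the unnormalized $L_1$ norm of measures.

## II. Mathematical Model

A *layer of order* $k\ge2$ is a family $a=(a_i)_{i\in[N]}$ of sub-probability measures on the $(k-1)$-tuples $m$ of distinct agents. In a configuration $x\in\mathbb X^N$, agent $i$ has the neighborhood mean field $\nu_i^a(x)\in\mathcal B(\mathbb X^{k-1})$ given by
$$\nu_i^a(x)(y)=a_i\{m:(x_{m_1},\dots,x_{m_{k-1}})=y\}.$$
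Put $w_{ij}=a_i\{m:j\in m\}$. The *influence* of the layer is $\delta(a)=\max_{i,j}w_{ij}$.

A layer of order two is called a *graph*. It is a nonnegative matrix with row sums at most one, and its influence is its largest entry. Graphs may thus be weighted and directed.

A $k$-uniform hypergraph $H$ on $[N]$ comes with a normalization $\Delta>0$ that is at least $(k-1)!$ times its maximum degree. It defines the layer
$$a_i(m)=\Delta^{-1}\,\mathbf 1\big[\{i,m_1,\dots,m_{k-1}\}\in E(H)\big],$$
for which $w$ is symmetric. The model of [1] has $\Delta=N^{k-1}$. We allow any order of growth, and $N$ may range over any infinite set.

**Assumption 1.** The hypergraphs $H_N$ are $k$-uniform for a fixed $k\ge3$, and $\delta(H_N)\to0$.

### A. Finite hypergraph game

Fix finite state and action spaces $\mathbb X,\mathbb U$, a horizon $T$ and finitely many layers. Let $\nu_i(x)$ collect the fields of agent $i$ in all layers. Initial states are independent. Under a profile $\pi=(\pi^1,\dots,\pi^N)$ of policies,
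$$U_t^i\sim\pi_t^i(\cdot\mid X_t^i),\qquad X_{t+1}^i\sim P_t^i(\cdot\mid X_t^i,U_t^i,\nu_i(X_t)).$$
Agent $i$ maximizes
$$J_i(\pi)=\mathbb E\sum_{t<T}R_t^i(X_t^i,U_t^i,\nu_i(X_t)).$$

**Assumption 2.** The coefficients $P_t^i,R_t^i$ are bounded and Lipschitz in the fields, uniformly in $i$ and $N$. The spaces, the horizon, and the number and orders of the layers do not depend on $N$.

All games below satisfy Assumption 2. A *mean field game of order* $r$ is a sequence of such games whose layers have order at most $r$ and influence tending to zero. No limit object is required.

The *exploitability* of a profile is
$$\mathcal E(\pi)=\operatorname{avg}_i\Big(\sup_{\hat\pi}J_i(\hat\pi,\pi^{-i})-J_i(\pi)\Big).$$
If $\mathcal E(\pi)\le\varepsilon p$, then $\pi$ is an $(\varepsilon,p)$-Nash equilibrium in the sense of [1]. Conversely, such an equilibrium has exploitability $O(\varepsilon+p+1/N)$.

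In a *one-shot game*, agents choose actions $u_i$ independently and receive $R^i(u_i,\nu_i(u))$. This is the case $T=2$ with a deterministic initial state, in which the second state records the first action.

### B. Reducibility and hidden order

**Definition 1.** The sequence $(H_N)$ is *reducible* if the following holds for every finite $\mathbb X$ and every $\varepsilon>0$. There are an integer $D$, a Lipschitz map $F:\mathcal B(\mathbb X)^D\to\mathcal B(\mathbb X^{k-1})$ and graphs $A_N^1,\dots,A_N^D$ with influence tending to zero such that, for all large $N$,
$$\max_{x\in\mathbb X^N}\operatorname{avg}_i\Big\|\nu_i^{H_N}(x)-F\big(\nu_i^{A_N^1}(x),\dots,\nu_i^{A_N^D}(x)\big)\Big\|\le\varepsilon.\tag{1}$$

The graphs are chosen before the configuration, and they need not be projections of $H_N$. Vanishing influence excludes encodings in which a layer reports the state of one individual.

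To describe what a hypergraph can detect, define the symmetric multilinear form
$$\Lambda(f^1,\dots,f^k)=\operatorname{avg}_i f_i^1\sum_m a_i(m)f^2_{m_1}\cdots f^k_{m_{k-1}}$$
and the seminorm
$$\|f\|_H=\max\{\Lambda(f,g^2,\dots,g^k):g^2,\dots,g^k\in[-1,1]^N\}.$$
It satisfies $\|f\|_H\le\|f\|_1$.

**Definition 2.** The sequence $(H_N)$ has *hidden order* if there is $c>0$ with the following property. For every $\theta>0$ there is an integer $n$ such that, for infinitely many $N$, some random $f\in[-1,1]^N$ satisfies
$$\mathbb E\|f\|_{H_N}\ge c\qquad\text{and}\qquad\max_i\#\{j:|\mathbb Ef_if_j|>\theta\}\le n.\tag{2}$$

Each agent is then noticeably correlated with only boundedly many others, while the hyperedges respond to the pattern on a macroscopic scale.

## III. Theoretical Results

### A. A criterion for reducibility

Primes denote the payoffs and exploitability of a second game.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

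*(a) The sequence $(H_N)$ is reducible.*

*(b) For every game on $(H_N)$ and every $\varepsilon>0$, there is a mean field game of order two with the same agents, states, actions and horizon such that, for all large $N$,*
$$\sup_\pi\ \operatorname{avg}_i\ \sup_{\hat\pi}\big|J_i(\hat\pi,\pi^{-i})-J_i'(\hat\pi,\pi^{-i})\big|\le\varepsilon.$$
*The second game is one-shot if the first is.*

*(c) For every one-shot game on $(H_N)$ and every $\varepsilon>0$, there is a one-shot mean field game of order two with the same agents and actions such that $\sup_\pi|\mathcal E(\pi)-\mathcal E'(\pi)|\le\varepsilon$ for all large $N$.*

*(d) The sequence $(H_N)$ has no hidden order.*

*(e) There are symmetric graphs $G_N$ with $\delta(G_N)\to0$ and the following property. For every $\varepsilon>0$ there is $\theta>0$ such that, for all large $N$ and all $f\in[-1,1]^N$,*
$$\|G_Nf\|_2\le\theta\quad\Longrightarrow\quad\|f\|_{H_N}\le\varepsilon.$$

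By (b), a reduction preserves all approximate equilibria and the optimal average payoff, without any uniqueness or monotonicity assumption. By (c), a failure of reducibility is already visible in a one-shot game.

Condition (e) is the practical test. It asks only for one graph that detects every pattern the hypergraph detects. The proof turns this global property into a rule by which agents recover their own fields from boundedly many averages.

**Remark 1.** The proof of (b) also applies to multi-layer hypergraphs whose layers are all reducible and satisfy Assumption 1. Discounted infinite horizons follow by truncation, because both games have the same bound on rewards.

### B. The density threshold

**Theorem 2.** *Fix $k\ge3$ and a finite set $\mathbb X$. There is a constant $C$ such that, for every $\varepsilon\in(0,1)$, there are an integer*
$$D\le C\varepsilon^{-3\cdot2^{k-1}}$$
*and a Lipschitz map $F$ with the following property. Every $k$-uniform hypergraph, for any $N$ and $\Delta$, satisfies (1) with graphs of influence at most*
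$$C\varepsilon^{-2^{k-2}}\,\frac{N^{k-2}}{\Delta}.\tag{3}$$
*In particular, $(H_N)$ is reducible if $\Delta_N/N^{k-2}\to\infty$, and hence if $|E(H_N)|/N^{k-1}\to\infty$.*

In terms of the density $p=\Delta/N^{k-1}$, the bound (3) is $O_\varepsilon(1/(pN))$. This is the weight of one neighbor in a graph of density comparable to $p$. Assumption 1 is automatic above the threshold, since $\delta(H)\le(k-1)N^{k-2}/\Delta$. Every game of [1] is therefore, to any accuracy, a multi-layer game on graphs with weights $O(1/N)$. The Lipschitz constant of $F$ grows rapidly as $\varepsilon\to0$, but it does not depend on the hypergraph.

### C. Sharpness and the hierarchy of orders

The *minority game* on $H$ is the one-shot game with actions $\pm1$ and rewards
$$-u_i\sum_m a_i(m)u_{m_1}\cdots u_{m_{k-1}}.$$
A profile is described by its vector $y\in[-1,1]^N$ of mean actions, and $y=0$ is an exact Nash equilibrium.

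We now give the competing model much more freedom. A *simulation of order* $r$ is a mean field game of order $r$ with deterministic initial states, on any finite set of agents containing $[N]$, together with a map $\rho$ from its actions to $\{\pm1\}$. Its state space, action space and horizon are arbitrary. The *output* $y(\pi)$ of a profile has entries $y_i(\pi)=\mathbb E\rho(U_0^i)$ for $i\in[N]$.

**Theorem 3.** *Let $2\le r<k$. For $N=2^n-1$ there are $k$-uniform hypergraphs $H_N$ with*
$$|E(H_N)|=\Theta(N^{k-r+1}),\qquad\Delta_N=(k-1)!\,N^{k-r},\qquad\delta(H_N)\le1/N,$$
*whose minority game has the following property. In any simulation of order $r$, for all large $N$ and every profile $\pi$, there is a profile $\tilde\pi$ with*
$$\mathcal E'(\tilde\pi)\le\mathcal E'(\pi)+o(1)\qquad\text{and}\qquad\mathcal E(y(\tilde\pi))\ge\frac2{k!}-4k\|y(\pi)\|_1.$$
*The error $o(1)$ is uniform in $\pi$.*

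A simulation therefore either misses the equilibrium $y=0$ or has approximate equilibria whose outputs are far from equilibrium. For $r=2$ we obtain irreducible hypergraphs with $\Theta(N^{k-1})$ hyperedges, so Theorem 2 is sharp. Their influence is of order $1/N$, as in the dense case. For $r=k-1$ we find that each order is strictly more expressive than the previous one.

**Remark 2.** The bound (3) is also optimal, up to its dependence on $\varepsilon$. Take $r=2$ and replace every agent by $b$ twins, where $b$ may grow with $n$. The new hypergraphs have $\Delta/N^{k-2}=(k-1)!\,b$. The proof shows that the conclusion of Theorem 3 persists against simulations of influence $o(1/b)$.

## IV. Examples

### A. Hypergraphons

The sparse theory proposed in [1] would describe rescaled hypergraphs by an $L^p$ kernel. Such limits never produce irreducible games, at any density. Let $W[H]$ be the step function of the adjacency tensor of $H$ on $[0,1]^k$.

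**Corollary 1.** *Under Assumption 1, suppose that some $W\in L^1([0,1]^k)$ satisfies*
$$\sup_{|g_1|,\dots,|g_k|\le1}\left|\int\Big(\frac{N^{k-1}}{\Delta_N}W[H_N]-W\Big)(\alpha)\prod_{l=1}^k g_l(\alpha_l)\,d\alpha\right|\to0.$$
*Then $(H_N)$ is reducible.*

For a hypergraphon with coordinates indexed by larger subsets of $[k]$, take $W$ to be its integral over those coordinates.

### B. Triple systems at the threshold

Let $k=3$ and $\Delta_N=N$, and suppose that any two agents lie in at most one hyperedge. Write $y\circ z$ for the third member of the hyperedge through $y$ and $z$, when it exists. A *rectangle* is a tuple $(y,y',z,z')$ whose *label*
$$(y\circ z,\ y\circ z',\ y'\circ z,\ y'\circ z')$$
is defined. Let $Q_N$ count the ordered pairs of rectangles with equal labels. A rectangle is determined by its label and $y$, so $Q_N\le N^5$.

**Corollary 2.** *If $Q_N=o(N^5)$, then $(H_N)$ is reducible.*

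The order $N^5$ is attained by multiplication tables of groups. Gowers and Long [17] showed that a count of this order forces a dense part of a partial Latin square to be an approximate multiplication table in a metric group. For these triple systems, irreducibility thus requires algebraic structure.

### C. Kronecker hypergraphs

Tensor powers of a small seed are a standard way to generate sparse networks with group structure [18]. Let $K$ be a connected regular $k$-uniform hypergraph on an alphabet $\Sigma$, where $|\Sigma|\ge k\ge3$. The hypergraph $K^n$ has vertex set $\Sigma^n$, and $k$ words form a hyperedge if their letters form a hyperedge of $K$ in every position. We normalize by $(k-1)!$ times the degree.

An *additive labeling* of $K$ is a map from $\Sigma$ to an abelian group that has the same sum on every hyperedge. Combining Theorem 1 with the inverse theorems of Bhangale, Khot, Liu and Minzer [19, 20] and a classification of Caggegi, Falcone and Pavone [21] gives the following.

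**Corollary 3.**

*(i) If $K$ has an injective additive labeling, then $(K^n)$ is irreducible.*

*(ii) If every additive labeling of $K$ is constant, then $(K^n)$ is reducible.*

*(iii) If $K$ is a Steiner triple system, then $(K^n)$ is irreducible exactly when $K$ consists of the lines of a projective space over $\mathbb F_2$ or an affine space over $\mathbb F_3$.*

### D. Rumor spreading dynamics

The rumor model of [1] counts the spreaders in a hyperedge one at a time, so it depends only on a weighted projection. Suppose instead that an ignorant agent becomes aware with probability equal to the fraction of its triples in which both other members are aware. Take the triples $\{i,j,i+j\}$ in $\mathbb F_2^n\setminus\{0\}$.

If independent fair coins select the initially aware agents, the aware fraction after one step tends to $5/8$. If the aware set is $\{i:\xi\cdot i=0\}$ for a uniform vector $\xi$, the rumor never spreads. The second initial condition consists of pairwise independent fair coins. By the estimates (A1)–(A3) below, every mean field system of order two has asymptotically the same fields under both initial conditions, over any fixed horizon.

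## V. Conclusion

For Lipschitz mean field games with policies based on an agent's own state, hyperedges are indispensable exactly when they support hidden order. This cannot happen with $\omega(N^{k-1})$ hyperedges or in the presence of an integrable limit kernel. It does happen with $\Theta(N^{k-1})$ hyperedges. A limit theory for irreducible games must therefore go beyond integrable kernels.

For $2<r<k$, Theorem 3 gives only a lower bound on the density that guarantees reduction to order $r$, and we have not determined these intermediate thresholds. The optimal number of graphs in Theorem 2 is also open.

## Appendix: Proofs

### 1. Auxiliary estimates

Constants $C$ may change between lines. They do not depend on $N$, on the agent or on the policies.

We run all games on one probability space. Each agent has an independent uniform variable for each of its random choices, and makes the choice by inverting the distribution function. Two laws $p,p'$ on a finite set $\mathbb A$ then give different outcomes with probability at most $|\mathbb A|\,\|p-p'\|$.

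Suppose two copies of an agent have the same initial law, policy and coefficients, but receive different non-anticipating fields $\nu_t,\nu_t'$. Considering the first time at which they separate gives
$$\mathbb P(X_t\ne X_t')\le C\sum_{s<t}\mathbb E\|\nu_s-\nu_s'\|,\qquad|J-J'|\le C\sum_{s<T}\mathbb E\|\nu_s-\nu_s'\|.\tag{A1}$$
For a layer $a$ of order at most $r$,
$$\|\nu_i^a(x)-\nu_i^a(x')\|\le2\sum_jw_{ij}\mathbf 1[x_j\ne x_j'],\qquad\sum_jw_{ij}\le r-1.\tag{A2}$$
If the states $Y^j$ are $2(r-1)$-wise independent, then
$$\mathbb E\|\nu_i^a(Y)-\mathbb E\nu_i^a(Y)\|\le C\sqrt{\delta(a)}.\tag{A3}$$
Indeed, only intersecting pairs of tuples contribute to the variance of a coordinate, and their total $a_i\otimes a_i$ mass is at most $(r-1)\delta(a)$.

**Lemma 1.** *Suppose that all layers have influence at most $\delta$. Let $X$ and $\hat X$ be the state processes before and after agent $i$ changes its policy. Then $\mathbb E\|\nu_i(\hat X_t)-\nu_i(X_t)\|\le C\delta$ for all $t<T$.*

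*Proof.* Let $p_t=\max_{j\ne i}\mathbb P(\hat X_t^j\ne X_t^j)$. By (A2), the fields of every agent change by at most $C(\delta+p_t)$ in expectation. By (A1), $p_t\le C\sum_{s<t}(\delta+p_s)$. Induction gives $p_t\le C\delta$. ∎

A *$\delta$-probe* is a vector $q\in[0,\delta]^N$ with sum at most one. Its reading $q(x)\in\mathcal B(\mathbb X)$ gives mass $\sum_{j:x_j=y}q_j$ to the state $y$. The next lemma converts random probes into fixed graphs that work for all configurations.

**Lemma 2.** *Let $F_0:\mathcal B(\mathbb X)^{D_0}\to[-K,K]^{\mathbb X^{k-1}}$ be Lipschitz. Suppose each agent $i$ has a random $D_0$-tuple $\mathbf q_i$ of $\delta$-probes such that*
$$\operatorname{avg}_i\|\nu_i^H(x)-\mathbb EF_0(\mathbf q_i(x))\|\le\eta\qquad\text{for all }x.$$
*Then for every integer $M\ge1$, inequality (1) holds with $MD_0$ graphs of influence at most $\delta$ and error $C(\eta+K/\sqrt M)$. The map $F$ depends only on $F_0$ and $M$, and $C$ depends only on $k$ and $|\mathbb X|$.*

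*Proof.* Take independent copies $\mathbf q_{i,l}$ of $\mathbf q_i$ for $i\in[N]$ and $l\in[M]$. Use the probes of agent $i$ as the $i$th rows of the graphs. Put $n=|\mathbb X|^{k-1}$. For fixed $x$ and sign vectors $s_i\in\{\pm1\}^n$, Hoeffding's inequality gives
$$\mathbb P\Big(\frac1{NM}\sum_{i,l}s_i\cdot\big(F_0(\mathbf q_{i,l}(x))-\mathbb EF_0(\mathbf q_i(x))\big)>t\Big)\le\exp\Big(-\frac{NMt^2}{2n^2K^2}\Big).$$
There are $(|\mathbb X|2^n)^N$ choices of $x$ and the signs. For $t=CK/\sqrt M$, some realization avoids all these events. The average of $F_0$ over the $M$ copies then has error at most $\eta+t$ for every $x$.

Let $F$ be this average followed by Euclidean projection onto the convex set $\mathcal B(\mathbb X^{k-1})$. The projection increases the error by a factor of at most $\sqrt n$. ∎

Finally, let $f^l\in[0,1]^N$ and $\|h^l\|_\infty\le b_l$ for $l\in[k-1]$. The layer of a hypergraph satisfies
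$$\operatorname{avg}_i\Big|\sum_ma_i(m)\Big(\prod_lf^l_{m_l}-\prod_lh^l_{m_l}\Big)\Big|\le\sum_{l=1}^{k-1}b_1\cdots b_{l-1}\|f^l-h^l\|_H.\tag{A4}$$
To see this, write the left side as $\Lambda(s,f^1,\dots,f^{k-1})-\Lambda(s,h^1,\dots,h^{k-1})$ for a sign vector $s$. Replace one argument at a time and use the symmetry of $\Lambda$.

### 2. Proof of Theorem 1

**(a) ⇒ (b).** Take a reduction with error $\eta$, and write $\tilde\nu_i(x)$ for the approximation to $\nu_i^H(x)$ in (1). Define the second game by feeding $\tilde\nu_i$ into the original coefficients. It is a mean field game of order two, and it is one-shot if the original game is.

Let $X,X'$ be the two state processes under $\pi$, and put
$$d_i(t)=\mathbb E\|\nu_i^H(X_t)-\tilde\nu_i(X_t')\|.$$
Insert $\nu_i^H(X_t')$ and apply (A2), (1) and (A1). Since $w$ is symmetric, its column sums are at most $k-1$. Hence
$$\operatorname{avg}_id_i(t)\le\eta+C\sum_{s<t}\operatorname{avg}_id_i(s).$$
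It follows that $\operatorname{avg}_id_i(t)\le C\eta$. The constant depends on the original game but not on $F$.

By Lemma 1, a deviation of agent $i$ changes $\nu_i^H(X_t)$ and $\tilde\nu_i(X_t')$ by $o(1)$ in expectation, uniformly in $i$ and the policies. Thus (A1) gives
$$\sup_{\hat\pi}|J_i(\hat\pi,\pi^{-i})-J_i'(\hat\pi,\pi^{-i})|\le C\sum_{t<T}d_i(t)+o(1).$$
Average over $i$ and choose $\eta$ small.

**(b) ⇒ (c).** The bound in (b) implies $|\mathcal E-\mathcal E'|\le2\varepsilon$.

**(c) ⇒ (d).** Suppose there is hidden order with constant $c$. We construct a game that violates (c).

Its actions are $0$ and the pairs $(l,s)\in[k-1]\times\{\pm1\}$. Let $\chi_l(u)=s$ if $u=(l,s)$, and $\chi_l(u)=0$ otherwise. Put
$$Z_i=\sum_ma_i(m)\prod_{l=1}^{k-1}\chi_l(u_{m_l}),\qquad b=\frac c4k^{1-k}.$$
The variable $Z_i$ is linear in the field of agent $i$ and does not depend on $u_i$. Action $0$ earns $-(b-|Z_i|)_+$, and all other actions earn zero. Therefore
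$$\mathcal E(\pi)=\operatorname{avg}_i\pi^i(0)\,\mathbb E(b-|Z_i|)_+.$$

Suppose a game on graphs $A^1,\dots,A^D$ satisfies (c) with error $\varepsilon$. Fix $\theta>0$, and let $N\to\infty$ along the values for which a random $f$ as in (2) exists. Every $\delta$-probe $q$ satisfies $\mathbb E(\sum_jq_jf_j)^2\le\theta+n\delta$. Also, $\|f\|_H\ge c/2$ with probability at least $c/2$. We can therefore fix a realization with
$$\|f\|_H\ge\frac c2,\qquad\sum_d\|A^df\|_1\le\frac{2D}c\sqrt\theta+o(1).\tag{A5}$$
By symmetry of $\Lambda$, there are $g^2,\dots,g^{k-1}\in[-1,1]^N$ for which
$$\varphi_i=\sum_ma_i(m)f_{m_1}\prod_{l=2}^{k-1}g^l_{m_l}$$
has $\|\varphi\|_1\ge c/2$. The set $O=\{i:|\varphi_i|\ge c/4\}$ then has at least $cN/4$ elements.

For $\tau\in\{-1,0,1\}$, put $g^1=\tau f$ and define a profile $\pi_\tau$ as follows. Agent $i$ plays $(l,s)$ with probability $(1+sg_i^l)/(2k)$. With the remaining probability $1/k$, it plays $0$ if $i\in O$, and a uniform choice of $(1,\pm1)$ otherwise. Then $\mathbb EZ_i=\tau k^{1-k}\varphi_i$, so (A3) gives
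$$\mathcal E(\pi_{\pm1})=o(1),\qquad\mathcal E(\pi_0)\ge\frac{bc}{4k}-o(1).\tag{A6}$$

In the graph game, let $v_i(u)$ be the reward for action $u$ at the expected fields under $\pi_0$. The expected fields under $\pi_\tau$ differ from these by at most $\sum_d|(A^df)_i|$. By (A2) and (A3), the payoff of $u$ against $\pi_\tau^{-i}$ is within $C\sum_d|(A^df)_i|+o(1)$ of $v_i(u)$. Using (A5),
$$\mathcal E'(\pi_\tau)=\operatorname{avg}_i\Big(\max_uv_i(u)-\sum_u\pi_\tau^i(u)v_i(u)\Big)+O(\sqrt\theta)+o(1).$$
The main term is affine in $\tau$. Hence
$$\mathcal E'(\pi_0)\le\tfrac12\big(\mathcal E'(\pi_1)+\mathcal E'(\pi_{-1})\big)+C\sqrt\theta+o(1).$$
Together with (A6), this gives $bc/(4k)\le2\varepsilon+C\sqrt\theta$. Since $\theta$ was arbitrary, $\varepsilon\ge bc/(8k)$, and (c) fails.

**(d) ⇒ (e).** Fix $c\in(0,1]$. By (d), there is $\theta>0$ such that, for each $n$, condition (2) is impossible for all large $N$. Choose $n=n_N\to\infty$ so slowly that $n\le N$ and (2), with $2n$ in place of $n$, is impossible for all large $N$.

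Suppose a random $f\in[-1,1]^N$ has $\mathbb Ef_S^2\le\theta^2$ for every set $S$ of size $n$. Then $|\mathbb Ef_if_S|\le\theta$ for all $i$ and all such $S$. Thus fewer than $n$ indices $j$ have $\mathbb Ef_if_j>\theta$, and fewer than $n$ have $\mathbb Ef_if_j<-\theta$. It follows that $\mathbb E\|f\|_H<c$. Since $\|f\|_H\le1$, every random $f\in[-1,1]^N$ therefore satisfies
$$\mathbb E\|f\|_H\le c+\theta^{-2}\max_{|S|=n}\mathbb Ef_S^2.$$
Apply the minimax theorem, with $f$ in a compact cube and $S$ in a finite set. It gives a random set $S$ of size $n$ such that
$$\|f\|_H\le c+\theta^{-2}\,\mathbb E_Sf_S^2\qquad\text{for all }f\in[-1,1]^N.\tag{A7}$$

The set $L=\{i:\mathbb P(i\in S)\le n/(cN)\}$ omits at most $cN$ agents. Define
$$G^{(c)}_{ij}=\frac{cN}{n^2}\,\mathbb P(i,j\in S\cap L).$$
This matrix is symmetric and positive semidefinite. Its row sums are at most one and its entries are at most $1/n$. Moreover, $\langle f,G^{(c)}f\rangle=c\,\mathbb E_S(f\mathbf 1_L)_S^2$. Applying (A7) to $f\mathbf 1_L$ gives
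$$\|f\|_H\le2c+(c\theta^2)^{-1}\langle f,G^{(c)}f\rangle.$$

Put $G^{(c)}=0$ for the finitely many $N$ not covered, and let $G=\sum_{l\ge1}2^{-l}G^{(1/l)}$. Dominated convergence gives $\delta(G)\to0$. Positive semidefiniteness gives $\langle f,G^{(1/l)}f\rangle\le2^l\|Gf\|_2$. Taking $l\ge4/\varepsilon$ proves (e).

**(e) ⇒ (a).** Fix $\eta>0$, take the corresponding $\theta$ from (e), and choose an integer $n\ge\theta^{-2}$. For $f\in[0,1]^N$, define
$$h^0=0,\qquad h^{t+1}=\operatorname{clip}\big(h^t+G^2f-G^2h^t\big),$$
where clip truncates each coordinate to $[0,1]$. The spectrum of $G$ lies in $[-1,1]$, and clipping cannot increase the distance to $f$. Thus $e^t=f-h^t$ satisfies
$$\|e^{t+1}\|_2^2\le\|(I-G^2)e^t\|_2^2\le\|e^t\|_2^2-\|Ge^t\|_2^2.$$
Summing gives $\sum_{t<n}\|Ge^t\|_2^2\le1$. The average $h=n^{-1}\sum_{t<n}h^t$ therefore has $\|G(f-h)\|_2\le\theta$, and so
$$\|f-h\|_H\le\eta.\tag{A8}$$

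Next we estimate $h_j$ from boundedly many probes. Whenever we sample from a sub-probability measure, we send the missing mass to a dummy agent whose rows and values are zero. Fix an integer $M_0$. Let $\hat h_j^0=0$ and
$$\hat h_j^{t+1}=\operatorname{clip}\Big(\hat h_j^t+(G^2f)_j-\frac1{M_0}\sum_{l=1}^{M_0}\hat h^t_{J_l}\Big).$$
Here the $J_l$ are independent samples from row $j$ of $G^2$, and each estimate on the right uses fresh randomness. The errors $\beta_t=\max_j\mathbb E|\hat h_j^t-h_j^t|$ obey
$$\beta_{t+1}\le2\beta_t+M_0^{-1/2}.$$
If $M_0\ge4^n/\eta^2$, the average $\hat h_j=n^{-1}\sum_{t<n}\hat h_j^t$ has $\mathbb E|\hat h_j-h_j|\le\eta$.

Unrolling the recursion expresses $\hat h_j\in[0,1]$ as a fixed Lipschitz function of a fixed number of values $\sum_iq_if_i$. Each $q$ is zero or a row of $G^2$, and hence a $\delta(G)$-probe. The joint law of these probes does not depend on $f$.

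For agent $i$, sample $m$ from $a_i$ and then the probes for $m_1,\dots,m_{k-1}$. With the remaining probability, take all probes to be zero. Let the $y$-coordinate of $F_0$ be the product over $l$ of the estimates $\hat h_{m_l}$ for the functions $f^l_j=\mathbf 1[x_j=y_l]$. By (A4) and (A8), the hypothesis of Lemma 2 holds with $K=1$ and error $2(k-1)|\mathbb X|^{k-1}\eta$. Taking $\eta$ small and $M$ large proves (a). ∎

### 3. Proof of Theorem 2

We link two agents when one can replace the other in a hyperedge. For an ordered $(k-1)$-tuple $m$, write $i\sim m$ if $\{i\}\cup m\in E(H)$, and let $c(m)=\#\{i:i\sim m\}$. Put
$$G_{ij}=\frac1\Delta\sum_{m:\,c(m)>0}\frac{\mathbf 1[i\sim m]\,\mathbf 1[j\sim m]}{c(m)},\qquad\kappa=\frac{N^{k-2}}\Delta.$$
The matrix $G$ is symmetric and positive semidefinite, with row sums at most one. It satisfies $G_{ij}\le G_{ii}$ and $\operatorname{tr}G\le N\kappa$. Since $\sum_mc(m)\le N\Delta$, the Cauchy–Schwarz inequality gives, for every $e\in\mathbb R^N$,
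$$\|e\|_H\le\frac1{N\Delta}\sum_m\Big|\sum_{i\sim m}e_i\Big|\le\langle e,Ge\rangle^{1/2}.\tag{A9}$$

Fix an integer $b\ge1$. The set $S=\{i:G_{ii}\le b\kappa\}$ omits at most $N/b$ agents. Let $P$ be $G$ with all rows and columns outside $S$ set to zero. Its spectrum lies in $[0,1]$, and every row of $P^l$ with $l\ge1$ is a $b\kappa$-probe.

For $f\in[0,1]^N$, define
$$e=(I-P)^{b^2}(f\mathbf 1_S),\qquad h=f\mathbf 1_S-e=\sum_{l=1}^{b^2}(-1)^{l+1}\binom{b^2}{l}P^lf.$$
The vector $e$ is supported on $S$. The spectral theorem gives $\|h\|_2\le1$ and
$$\langle e,Ge\rangle=\langle e,Pe\rangle\le\max_{0\le t\le1}t(1-t)^{2b^2}\le b^{-2}.$$
Let $\Phi_bf$ be $h$ truncated to $[-b,b]$. Then $\|h-\Phi_bf\|_1\le\|h\|_2^2/b\le1/b$. Adding the errors from $S^c$, from (A9) and from truncation gives
$$\|f-\Phi_bf\|_H\le3/b.\tag{A10}$$
The value $(\Phi_bf)_j$ is a Lipschitz function of the $b^2$ probe values $(P^lf)_j$. This function depends only on $b$ and vanishes at zero.

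Now fix an integer $B\ge1$ and put $b_l=B^{2^{l-1}}$, so that $b_1\cdots b_{l-1}=b_l/B$. For $y\in\mathbb X^{k-1}$, let $f_j^l=\mathbf 1[x_j=y_l]$. By (A4) and (A10),
$$\operatorname{avg}_i\Big|\nu_i^H(x)(y)-\sum_ma_i(m)\prod_{l=1}^{k-1}(\Phi_{b_l}f^l)_{m_l}\Big|\le\frac{3(k-1)}B.$$
For agent $i$, sample $m$ from $a_i$ and take the probes needed for this product. With the remaining probability, take all probes to be zero. Lemma 2 applies with
$$D_0\le kB^{2^{k-1}},\qquad K=B^{2^{k-1}-1},\qquad\delta=B^{2^{k-2}}\kappa.$$
For $M=B^{2^k}$, it gives error $C/B$ with at most $kB^{3\cdot2^{k-1}}$ graphs. Take $B=\lceil C/\varepsilon\rceil$. The last assertion follows from $\Delta\ge k!\,|E(H)|/N$. ∎

### 4. Proof of Theorem 3

**The hypergraph.** Put $s=r-1$. Identify the agents with the nonzero elements of $\mathbb F_{2^n}$, and let
$$v_i=(i,i^3,\dots,i^{2s-1})\in\mathbb F_2^{sn}.$$
By the BCH bound, any set of at most $2s$ of these vectors is linearly independent over $\mathbb F_2$ [16]. Choose a most frequent value $z$ of $\sum_{i\in e}v_i$ over the $k$-subsets $e$. The hyperedges are the $k$-subsets with sum $z$. There are at least $\binom Nk/(N+1)^s$ of them.

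Distinct $s$-subsets have distinct sums, so any $k-s$ agents lie in at most one hyperedge. Since $k-s\ge2$, each agent lies in at most $N^{k-r}$ hyperedges and each pair in at most $N^{k-r-1}$. This proves the assertions about $|E(H_N)|$, $\Delta_N$ and $\delta(H_N)$. For large $N$, it also gives
$$\Lambda(\mathbf 1,\dots,\mathbf 1)=\frac{k!\,|E(H_N)|}{N\Delta_N}\ge\frac{1-o(1)}{(k-1)!}\ge\frac1{k!}.$$

For uniform $\xi\in\mathbb F_2^{sn}$, the signs $\sigma_i=(-1)^{\xi\cdot v_i}$ are fair and $2s$-wise independent. The event $\Omega=\{\xi\cdot z=0\}$ has probability at least $1/2$. On $\Omega$, the product of the signs on each hyperedge is one, so
$$\Lambda(\sigma,\dots,\sigma)\ge1/k!.\tag{A11}$$

**The new profile.** Fix a profile $\pi$ of the simulation, with output $y$. For $i\in[N]$, change the law of the first action so that $\rho(U_0^i)$ has mean
$$y_i+\sigma_i(1-|y_i|).$$
Keep the conditional law of the action given its value under $\rho$. Leave all later decisions and all additional agents unchanged, and call the resulting profile $\pi_\sigma$. Averaging over a fair $\sigma_i$ recovers the original law of the first action. Moreover,
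$$\|y(\pi_\sigma)-\sigma\|_1\le2\|y\|_1.\tag{A12}$$

**Exploitability in the simulation.** Let $\delta$ bound the influence of its layers. Define deterministic fields $\bar\nu_t^i$ recursively as the expected fields of independent chains, where chain $j$ follows $\pi^j$ and receives the fields $\bar\nu^j$. Let $\bar J_i$ and $\bar{\mathcal E}$ denote payoffs and exploitability against these fixed fields.

Let $Y^j$ follow $\pi_\sigma^j$ and receive $\bar\nu^j$. The law of a chain is affine in the law of its first action. After averaging over $\sigma$, each $Y^j$ therefore has the law of the original chain, and any $2s$ of these chains are independent. By (A3),
$$\mathbb E\|\nu_i(Y_t)-\bar\nu_t^i\|\le C\sqrt\delta.$$
Let $X$ be the true state process under $\pi_\sigma$, and put $d_t=\max_i\mathbb E\|\nu_i(X_t)-\bar\nu_t^i\|$. Comparing $X$ with $Y$ through (A1) and (A2) gives
$$d_t\le C\sqrt\delta+C\sum_{t'<t}d_{t'}.$$
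Hence $d_t\le C\sqrt\delta$. Apply Lemma 1 and (A1) conditionally on $\sigma$, and then average. For every agent,
$$\mathbb E_\sigma\sup_{\hat\pi}\big|J_i'(\hat\pi,\pi_\sigma^{-i})-\bar J_i(\hat\pi)\big|\le C\sqrt\delta.$$
The same argument applies to $\pi$ itself. Thus
$$\mathbb E|\mathcal E'(\pi_\sigma)-\bar{\mathcal E}(\pi_\sigma)|+|\mathcal E'(\pi)-\bar{\mathcal E}(\pi)|\le C\sqrt\delta.$$

Conditioning on $\Omega$ at most doubles this error. Given $\Omega$, the sign $\sigma_i$ remains fair unless $v_i=z$, which holds for at most one agent. Since $\bar{\mathcal E}$ is a sum of terms affine in the individual first-action laws,
$$\mathbb E[\mathcal E'(\pi_\sigma)\mid\Omega]\le\mathcal E'(\pi)+C\big(\sqrt\delta+1/N\big).$$
Choose an outcome in $\Omega$ that satisfies this bound, and put $\tilde\pi=\pi_\sigma$.

**Exploitability in the minority game.** Write $\tilde y=y(\tilde\pi)$ and $\varphi_i=\sum_ma_i(m)\prod_l\tilde y_{m_l}$. The regret of agent $i$ is $|\varphi_i|+\tilde y_i\varphi_i\ge2\tilde y_i\varphi_i$. By multilinearity, (A11) and (A12),
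$$\mathcal E(\tilde y)\ge2\Lambda(\tilde y,\dots,\tilde y)\ge\frac2{k!}-2k\|\tilde y-\sigma\|_1\ge\frac2{k!}-4k\|y\|_1.$$
This proves the theorem.

For Remark 2, replace each hyperedge by all $b^k$ choices of twins, multiply $\Delta$ by $b^{k-1}$, and give twins the same sign. Inequality (A11) is unchanged. A class of twins has weight at most $b\delta$ in each row of a graph, so the variance argument for (A3) gives $C\sqrt{b\delta}$. The exceptional class is a fraction $1/(2^n-1)$ of the original agents. The rest of the proof is the same. ∎

### 5. Proof of Corollary 1

Partition $[N]$ into consecutive blocks of size $\Theta(\sqrt N)$, and let $G_N$ average over each block. Approximate $W$ in $L^1$ by a bounded step function $W_q$, based on $q$ equal intervals $I$ in each coordinate. Regard $f\in[-1,1]^N$ as a step function. Uniformly in $f$,
$$\|f\|_H\le o(1)+\|W-W_q\|_1+\|W_q\|_\infty\sum_I\Big|\int_If\Big|.$$
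At most $q$ blocks cross an interval boundary, so the last sum is at most $\|G_Nf\|_2+O(q/\sqrt N)$. This proves condition (e). ∎

### 6. Proof of Corollary 2

Assumption 1 holds because $\delta(H_N)\le2/N$. Suppose the sequence is irreducible. By Theorem 1, it has hidden order with some constant $c$. Take $f$ and $n$ as in (2) with $\theta=c^8/8$.

Let $R(\ell)$ count the rectangles with label $\ell$. We have
$$\Lambda(f,g,h)=N^{-2}\sum_{y,z}f_{y\circ z}\,g_yh_z,$$
where undefined terms are zero. Two applications of the Cauchy–Schwarz inequality give
$$c^4\le\mathbb E\|f\|_H^4\le N^{-4}\sum_\ell R(\ell)\,\mathbb Ef_{\ell_1}f_{\ell_2}f_{\ell_3}f_{\ell_4}.$$
Call $\ell$ good if the last expectation exceeds $c^4/2$. At least $c^4N^4/2$ rectangles have good labels.

Fix $\ell_1,\ell_2,\ell_3$, and let $S$ be the set of values $\ell_4$ that give a good label. If $S$ is nonempty, then
$$c^8/4\le\mathbb Ef_S^2\le\theta+n/|S|,$$
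so $|S|\le8n/c^8$. There are thus at most $8nc^{-8}N^3$ good labels. A further application of Cauchy–Schwarz gives
$$Q_N=\sum_\ell R(\ell)^2\ge\frac{c^{16}}{32n}N^5$$
for infinitely many $N$. ∎

### 7. Proof of Corollary 3

Let $\mu$ be uniform on the ordered hyperedges of $K$. Then $\Lambda$ is expectation under $\mu^{\otimes n}$, and $\delta(K^n)\le(k-1)^{1-n}\to0$.

**Part (i).** Let $\iota$ be an injective additive labeling. Choose independent Haar-distributed characters $\chi_1,\dots,\chi_n$ of its discrete target group, and an independent uniform phase $\zeta$. Put
$$\psi(x)=\prod_t\chi_t(\iota(x_t)),\qquad f=\operatorname{Re}(\zeta\psi).$$
Injectivity gives $\mathbb Ef(x)f(x')=0$ for $x\ne x'$. Additivity gives $|\Lambda(\zeta\psi,\psi,\dots,\psi)|=1$. Expanding into real and imaginary parts shows that
$$\|\operatorname{Re}\zeta\psi\|_H+\|\operatorname{Im}\zeta\psi\|_H\ge2^{1-k}.$$
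The two terms have the same law, so $\mathbb E\|f\|_H\ge2^{-k}$. This is hidden order.

**Parts (ii) and (iii).** An *embedding* of $\mu$ consists of maps $\iota_1,\dots,\iota_k$ from $\Sigma$ to an abelian group with $\sum_l\iota_l(x_l)=0$ on the support of $\mu$. It is trivial if all the maps are constant. Swapping two members of a hyperedge and using connectedness shows that the maps differ by constants. Each is therefore an additive labeling.

A function on $\Sigma^n$ has degree at most $d$ if it is a sum of functions of at most $d$ coordinates. We use two inverse theorems. Each provides, for every $\varepsilon>0$, constants $d$ and $\theta>0$ that work for all large $n$ and all functions $f_l$ bounded by one with $|\Lambda(f_1,\dots,f_k)|\ge\varepsilon$.

- If $\mu$ has only trivial embeddings, then $|\langle f_1,L\rangle|\ge\theta$ for some $L$ of degree at most $d$ with $\|L\|_2\le1$ [20, Theorem 1 and the following remark].
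- Suppose $k=3$, the support of each two-coordinate marginal of $\mu$ is a connected bipartite graph, and all embeddings into $\mathbb Z$ are trivial. Then $|\langle f_1,uL\rangle|\ge\theta$ for such an $L$ and some $u(x)=\prod_t\chi_t(\iota_1(x_t))$, where $\iota_1$ belongs to an embedding and the $\chi_t$ are characters [19, Theorem 1.4].

The first applies in part (ii), where we put $u=1$. The second applies to a Steiner triple system on $v>3$ points. Indeed, its marginals are supported on all pairs of distinct points. Also, summing an integer additive labeling over the triples through $x$ shows that $\frac{v-3}2\iota(x)$ does not depend on $x$.

Call two letters equivalent if all additive labelings agree on them. If $K$ has no injective additive labeling, then some class has at least two letters, since finite products of labelings are labelings. Let $Q$ average over the classes, and put
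$$G=\Big(\frac{I+Q}2\Big)^{\otimes n}.$$
This symmetric matrix commutes with multiplication by $u$. It preserves the functions of degree at most $d$, and its eigenvalues on them are at least $2^{-d}$. Hence, for $f\in[-1,1]^N$ with $\|f\|_H\ge\varepsilon$,
$$\theta\le|\langle f,uL\rangle|=|\langle Gf,uG^{-1}L\rangle|\le2^d\|Gf\|_2.$$

All but $o(N)$ words have at least $n/|\Sigma|$ letters in classes of size at least two. The entries in their rows are at most $(3/4)^{n/|\Sigma|}$. The other words form a union of components of $G$, and deleting these components changes $\|Gf\|_2$ by $o(1)$. Condition (e) follows. This proves (ii), and it proves reducibility for every Steiner triple system without an injective additive labeling.

It remains to identify the Steiner triple systems with such a labeling. The projective and affine systems in (iii), including the system on three points, are labeled by their coordinates. Conversely, given an injective additive labeling, pass to a divisible group and translate the labels so that every triple sums to zero. The group generated by the labels has no nonzero homomorphism to $\mathbb Z$ when $v>3$, so it is finite. By [21], the only Steiner triple systems that embed in a finite abelian group with zero sums on all triples are those listed in (iii). ∎
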